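# The exact range of the relaxation parameter in an Armijo-type line search for Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahookhosh, Amini and Bahrami relaxed a nonmonotone Armijo rule by a term $\gamma\|\nabla f\|^2$. For Newton's method on functions whose Hessians have eigenvalues in $[\mu,L]$, $\mu>0$, their analysis needs $\gamma<1/L$. We prove that, for $L>2\mu$ and at least two variables, the method is globally convergent on this class if and only if $\gamma\le 1/(L-\mu)$. For $\gamma$ between $1/L$ and this threshold we give iteration bounds whose order is attained when $L/\mu$ is large. At the threshold itself the bound needs a Lipschitz Hessian, and the matching example needs a high dimension and a large initial error. Beyond the threshold there are attracting cycles. For the rule without memory, a Lipschitz Hessian, $L\ge4\mu$ and $\gamma\le1/\mu$, we determine up to a constant factor how close to the solution the method can fail.

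**Keywords:** unconstrained optimization; nonmonotone line search; Newton's method; worst-case complexity; counterexample

**AMS Subject Classifications:** 90C30; 65K05; 90C60

## 1. Introduction

This article concerns the problem
$$\min f(x),\quad x\in\mathbf R^n,$$
where $f$ is smooth. A line search method sets $x_{k+1}=x_k+\alpha_kd_k$ for a descent direction $d_k$. We write $f_k$, $g_k$ and $G_k$ for the value, gradient and Hessian of $f$ at $x_k$.

Armijo's rule [2] accepts $\alpha$ when $f(x_k+\alpha d_k)\le f_k+\sigma\alpha g_k^Td_k$. Grippo et al. [7] replaced $f_k$ by a maximum of recent values, while Zhang and Hager [16] and Gu and Mo [8] used averages. Ahookhosh, Amini and Bahrami [1] combined such an average $D_k$ with a second relaxation, meant to admit longer steps:
$$f(x_k+\alpha d_k)\le D_k+\sigma\alpha\left[g_k^Td_k+\gamma\|g_k\|^2\right].\tag{1}$$
They established global, $R$-linear and, for Newton directions, quadratic convergence. Their proofs assume $g_k^Td_k\le-c_1\|g_k\|^2$ and $\gamma<c_1$, so that the bracket in (1) is negative.

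The later framework of Grapiglia and Sachs [6] allows additive terms whose averages tend to zero, or which are $o(\|g_k\|^2)$. Neither property is available in advance for a fixed multiple of $\alpha_k\|g_k\|^2$, and we know of no analysis of Newton's method under (1) with $\gamma\ge c_1$. This leaves three questions:

- How large may $\gamma$ be?
- The decrease guaranteed in [1] is proportional to $c_1-\gamma$. Where does the method really slow down, and by how much?
- If $\gamma$ is too large, from which starting points does the method still converge?

Let $\mathcal F_{\mu,L}$ be the class of $C^2$ functions with $\mu I\preceq\nabla^2f\preceq LI$, where $\mu>0$, and put $\kappa=L/\mu$. For Newton directions on this class, $c_1=1/L$. We show that for $\kappa>2$ and $n\ge2$ the true limit is
$$\gamma^*=\frac1{L-\mu},$$
and that $\gamma^*$ itself is admissible. Thus the bound of [1] can be enlarged by exactly the factor $\kappa/(\kappa-1)$.

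The table gives the quantitative results. In it, $f^*$ is the minimum value, $H$ is a Lipschitz constant of the Hessian and $\Omega=H\sqrt{f_0-f^*}/\mu^{3/2}$. Each order is proved both as an upper and as a lower bound.

| Range | Worst-case quantity | Order | Restrictions |
|---|---|---|---|
| $1/L\le\gamma<\gamma^*$ | iterations to reduce $f-f^*$ by a factor $\varepsilon\le\frac12$ | $\dfrac{\ln(1/\varepsilon)}{\mu(\gamma^*-\gamma)}$ | $\kappa$ large |
| $\gamma=\gamma^*$ | iterations to halve $f-f^*$ | $\Omega$ | $\kappa$ and $\Omega/\kappa^3$ large, $n$ unrestricted |
| $\gamma^*<\gamma\le1/\mu$ | least $f_0-f^*+\gamma\lVert g_0\rVert^2$ permitting failure | $\dfrac1{H^2}\left[\dfrac{\mu}{\gamma(\gamma-\gamma^*)}+\dfrac{\mu^2\gamma}{(\gamma-\gamma^*)^2}\right]$ | $\kappa\ge4$, $D_k=f_k$ |

At $\gamma=1/L$, where the estimate of [1] degenerates, the first line is of order $\kappa^2\ln(1/\varepsilon)$. This is the order of the usual bound for Newton's method with the unrelaxed rule [14]. We also find the exact limit on $\gamma$ when the Hessian is replaced by arbitrary matrices with eigenvalues in $[m,M]$, $0<m\le L/2\le M$. That result needs no convexity.

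Several of our tools come from earlier work. Examples are built by prescribing derivatives along a sequence in [4], and zigzags of inexact directions on a quadratic appear in [5]. Cycles and other failures on convex functions are given in [3] for the Barzilai–Borwein method, and in [9] for Newton's method on strictly convex functions. The use of the gradient norm as a merit function for damped Newton steps is classical; see [13]. Lemma 3.3 is in the spirit of Nesterov's use of convexity to bound third derivatives [11].

Section 2 states the algorithm and derives the basic inequality. Sections 3 and 4 treat global convergence and its rate. Section 5 contains the matching examples, and Section 6 concludes.

## 2. The relaxed line search algorithm

For $d_k=-B_k^{-1}g_k$, the initial steplength $-g_k^Td_k/d_k^TB_kd_k$ of [1] equals one. The method then reads as follows.

**Algorithm 2.1**

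(i) Choose $x_0$, $\rho\in(0,1)$, $\sigma\in(0,\frac12)$, $\gamma\ge0$ and $\eta_{\max}\in[0,1)$. Put $D_0=f_0$ and $k=0$.

(ii) Stop if $g_k=0$. Otherwise choose a symmetric positive definite $B_k$ and put $d_k=-B_k^{-1}g_k$.

(iii) Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies (1). Put $x_{k+1}=x_k+\alpha_kd_k$.

(iv) Choose $\eta_k\in[0,\eta_{\max}]$ and put $D_{k+1}=f_{k+1}+\eta_k(D_k-f_{k+1})$. Increase $k$ and return to (ii).

We assume that the algorithm does not stop, since otherwise there is nothing to prove. The letters $c$ and $C$ denote positive constants that depend only on $\sigma,\rho,\eta_{\max}$ and may change from line to line. We work under one of two assumptions.

**(A)** The function $f$ is bounded below, $\nabla f$ is $L$-Lipschitz on $\mathbf R^n$, and $mI\preceq B_k\preceq MI$, where $0<m\le L/2\le M$.

**(N)** The function $f$ belongs to $\mathcal F_{\mu,L}$, and $B_k=G_k$.

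Under (A), define
$$\gamma^*=\frac1{M+m-2mM/L},\qquad \omega=\frac{2\sigma\gamma^*mM}{L}.$$
If $\kappa\ge2$, then (N) implies (A) with $m=\mu$ and $M=L$. In that case $\gamma^*=1/(L-\mu)$ and $\omega=2\sigma\mu\gamma^*\in[2\sigma/\kappa,1]$.

For an accepted step, put $p_k=\alpha_kd_k$, $\ell_k=\|p_k\|$ and
$$q_k=\frac{d_k^TB_kd_k}{\|d_k\|^2},\qquad u_k=-g_k^Tp_k=\frac{q_k\ell_k^2}{\alpha_k},\qquad S_k=\alpha_k\|g_k\|^2,$$
$$a_k=D_k-f_{k+1},\qquad \Delta_k=f_k-f_{k+1},\qquad \beta_k=f_{k+1}-f_k-g_k^Tp_k=u_k-\Delta_k.$$
In this notation, (1) says that
$$a_k\ge\sigma(u_k-\gamma S_k).\tag{2}$$
We also use
$$N_k=\frac{L\ell_k^2}{2\alpha_k}-u_k=\frac{(L-2q_k)\ell_k^2}{2\alpha_k},\qquad P_k=N_k+\Delta_k=\frac{L\ell_k^2}{2\alpha_k}-\beta_k.$$
Since $\beta_k\le L\ell_k^2/2$, we have $P_k\ge0$.

**LEMMA 2.1** *Suppose that (A) or (N) holds and $f_k\le D_k$. Then Step (iii) terminates, and either $\alpha_k=1$ or $\alpha_k\ge\rho q_k/L$.*

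*Proof* Every $\alpha\le q_k/L$ gives $f(x_k+\alpha d_k)\le f_k+\frac12\alpha g_k^Td_k$, which implies (1). ■

**LEMMA 2.2** *Suppose that (A) holds. For every $\gamma$, each accepted step satisfies*
$$a_k\ge\omega N_k+\sigma(\gamma^*-\gamma)S_k,\tag{3}$$
*and hence*
$$a_k+\omega\Delta_k\ge\omega P_k+\sigma(\gamma^*-\gamma)S_k.\tag{4}$$

*Proof* We have $B_k^2\preceq(M+m)B_k-mMI$ and $B_kp_k=-\alpha_kg_k$. Using $\ell_k^2/\alpha_k=2(N_k+u_k)/L$, we get
$$S_k=\frac{\|B_kp_k\|^2}{\alpha_k}\le(M+m)u_k-mM\frac{\ell_k^2}{\alpha_k}=\frac{u_k}{\gamma^*}-\frac{2mM}{L}N_k.$$
Therefore $\sigma(u_k-\gamma^*S_k)\ge\omega N_k$, and (2) gives (3). Adding $\omega\Delta_k$ gives (4). ■

This lemma explains why the bracket in (1) need not be negative. A step can increase $f$ only if $q_k<L/2$, and for such directions the bracket is still negative when $\gamma\le\gamma^*$.

**COROLLARY 2.3** *Suppose that (A) holds and $\gamma\le\gamma^*$. Then the algorithm is well defined, and*
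$$f_{k+1}\le D_{k+1}\le D_k,\qquad\sum_ka_k\le\frac{f_0-\inf f}{1-\eta_{\max}},\tag{5}$$
$$(1+\omega)a_k\ge\omega P_k+\sigma(\gamma^*-\gamma)S_k\ge0.\tag{6}$$

*Proof* Suppose that $f_k\le D_k$, which holds for $k=0$. The step exists by Lemma 2.1, and $a_k\ge\Delta_k$, so (4) gives (6). Next, $D_{k+1}=f_{k+1}+\eta_ka_k=D_k-(1-\eta_k)a_k$. This continues the induction, and summation gives (5). ■

The next lemma uses the fact that, for Newton's method, $q_k$ is the actual curvature at the beginning of the step.

**LEMMA 2.4** *Suppose that (N) holds. Let $\delta\ge0$ be such that $\|\nabla^2f(x)-G_k\|\le L/8$ whenever $x\in[x_k,x_{k+1}]$ and $\|x-x_k\|\le\delta$. Put*
$$T_k=\begin{cases}\ell_k^2/\alpha_k,&\alpha_k<1,\\ \ell_k\min\{\ell_k,\delta\},&\alpha_k=1.\end{cases}$$
*Then $\max\{P_k,\Delta_k\}\ge cLT_k$. If $f_k\le D_k$, then also*
$$T_k\ge\begin{cases}\rho\|g_k\|^2/L^2,&\alpha_k<1,\\ \min\{\|g_k\|^2/L^2,\ \delta\|g_k\|/L\},&\alpha_k=1.\end{cases}\tag{7}$$

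*Proof* If $\alpha_k<1$, then $P_k\ge L(1-\alpha_k)\ell_k^2/(2\alpha_k)\ge(1-\rho)LT_k/2$. If $\alpha_k=1$ and $q_k>3L/4$, then $\Delta_k\ge-N_k\ge L\ell_k^2/4$. In the remaining case, with $v=p_k/\ell_k$,
$$P_k=\int_0^{\ell_k}(\ell_k-s)\left[L-v^T\nabla^2f(x_k+sv)v\right]ds.$$
The bracket is nonnegative, and it is at least $L/8$ for $s\le\delta$. Hence $P_k\ge LT_k/16$.

For (7), if $\alpha_k<1$, Lemma 2.1 gives $T_k=\alpha_k\|d_k\|^2\ge\rho\,g_k^TG_k^{-1}g_k/L\ge\rho\|g_k\|^2/L^2$. If $\alpha_k=1$, use $\ell_k\ge\|g_k\|/L$. ■

When the Hessian is $H$-Lipschitz, we take $\delta=L/(8H)$.

## 3. Global convergence

We first treat $\gamma\le\gamma^*$, and then larger values.

**THEOREM 3.1** *Suppose that (A) holds and $\gamma<\gamma^*$. Then $\sum_k\|g_k\|^2<\infty$.*

*Proof* Lemma 2.1 gives $\alpha_k\ge\rho m/L$. Now apply (5) and (6). ■

**THEOREM 3.2** *Suppose that (N) holds together with one of the following conditions:*

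(a) *$\kappa\ge2$ and $\gamma\le1/(L-\mu)$;*

(b) *$n=1$ and $\gamma\le2/L$;*

(c) *$\kappa\le2$, with $\gamma$ arbitrary.*

*Then the algorithm is well defined and $x_k$ converges to the minimizer of $f$.*

*Proof* We claim that $f_k\le D_k$ implies $a_k\ge\sigma P_k/\kappa$. In case (a) this follows from (6). In case (b) we have $S_k=q_ku_k$, so (2) gives
$$a_k\ge\sigma u_k(1-2q_k/L)=\omega_kN_k,\qquad\omega_k=2\sigma q_k/L\in[2\sigma/\kappa,1].$$
Adding $\omega_ka_k\ge\omega_k\Delta_k$ proves the claim. In case (c), $N_k\le0$, so $a_k\ge\Delta_k\ge P_k$.

In particular $a_k\ge0$, and the induction of Corollary 2.3 gives (5) in all three cases. All segments $[x_k,x_{k+1}]$ therefore lie in the compact convex set $\{f\le f_0\}$. The Hessian is uniformly continuous there, so Lemma 2.4 applies with one $\delta>0$ for all $k$. The claim and $a_k\ge\Delta_k$ now give
$$a_k\ge c\mu T_k.\tag{8}$$
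Since $a_k\to0$, (7) implies $g_k\to0$. Strong convexity completes the proof. ■

Near the minimizer the unit step passes the ordinary Armijo test [12], and so it passes (1). The convergence is thus superlinear, and quadratic if the Hessian is Lipschitz.

For $\gamma>\gamma^*$ the values $D_k$ can increase, and we need a different merit function. Its analysis depends on the residual
$$r_k=g_{k+1}-g_k-G_kp_k=g_{k+1}-(1-\alpha_k)g_k.$$
We use the elementary fact that a nonnegative function $F$ on $\mathbf R^n$ with a $K$-Lipschitz gradient satisfies
$$\|\nabla F\|^2\le2KF.\tag{9}$$

**LEMMA 3.3** *Suppose that (N) holds and $\nabla^2f$ is $H$-Lipschitz on $\mathbf R^n$. Then $\|r_k\|\le8HT_k$ and $\|r_k\|^2\le4H\ell_k\beta_k$.*

*Proof* The first bound follows from $\|r_k\|\le\min\{H\ell_k^2/2,\,L\ell_k\}$. For the second, let $F(x)=f(x+p_k)-f(x)-\nabla f(x)^Tp_k$. This function is nonnegative by convexity. Its gradient
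$$\nabla F(x)=\int_0^1\left[\nabla^2f(x+tp_k)-\nabla^2f(x)\right]p_k\,dt$$
is $2H\ell_k$-Lipschitz. Since $F(x_k)=\beta_k$ and $\nabla F(x_k)=r_k$, (9) gives the result. ■

For $\gamma>\gamma^*$, define
$$\lambda=1-\frac{\gamma^*}{\gamma},\qquad\nu=\frac{\mu\gamma}{\lambda},\qquad\mathcal E=\frac{\nu(1+\nu)}{\gamma^3H^2}.\tag{10}$$
The quantity $\mathcal E$ is the expression in the last line of the table in Section 1. From now on, $e_k=f_k-f^*$.

**THEOREM 3.4** *There is a constant $c_0>0$, depending only on $\sigma$ and $\rho$, with the following property. Suppose that (N) holds, $\kappa\ge4$, $\nabla^2f$ is $H$-Lipschitz on $\mathbf R^n$, $\eta_k=0$ for all $k$, and $\gamma^*<\gamma\le1/\mu$. If*
$$e_0+\gamma\|g_0\|^2\le c_0\mathcal E,$$
*then $x_k$ converges to the minimizer of $f$.*

*Proof* Here $D_k=f_k$ and $a_k=\Delta_k$, so every line search terminates and $\alpha_k\ge\rho/\kappa$. Put
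$$V_k=e_k+4\lambda\gamma\|g_k\|^2.$$
We show that, for sufficiently small $c_0\le1$, the inequality $V_k\le4c_0\mathcal E$ implies
$$V_{k+1}\le V_k-2\lambda\gamma S_k.\tag{11}$$
Induction and summation then give $g_k\to0$. We drop the index $k$ from the step quantities and put
$$Y=\Delta+2\lambda\gamma S,\qquad X=\|g_{k+1}\|^2-(1-\alpha)\|g_k\|^2,\qquad\Gamma=\|g_k\|+\|g_{k+1}\|.$$
Since $V_{k+1}-V_k=-Y-2\lambda\gamma S+4\lambda\gamma X$, it suffices to prove $4\lambda\gamma X\le Y$. The constants below do not depend on $c_0$.

(i) *Estimates in terms of $Y$.* As $\gamma-\gamma^*=\lambda\gamma$, (4) gives $\Delta+\lambda\gamma S\ge\omega P/2\ge0$. Hence $Y\ge\max\{\Delta,\lambda\gamma S,\omega P/2\}$. By Lemmas 2.4 and 3.3,
$$\|r\|\le CHY/\mu.\tag{12}$$
By (2), $u\le\Delta/\sigma+\gamma S$. Also $\beta=u-\Delta\le u+\lambda\gamma S$. Therefore
$$u\le CY/\lambda,\qquad\beta\le CY/\lambda.\tag{13}$$
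Inequality (3) gives $\sigma\mu\gamma^*(L\ell^2/\alpha-2u)\le Y$. Since $\gamma^*L\ge1$ and $\mu\gamma^*\le\nu\lambda$, we conclude that
$$\mu\ell^2/\alpha\le CY\quad\text{if }\nu\le1.\tag{14}$$

(ii) *Estimate of the gradients.* We claim that $\gamma\Gamma^2\le CV_k$. First, $e_{k+1}\le e_k+\lambda\gamma S\le V_k$. If $\lambda\le\frac12$, then $\gamma\le4/L$, and the claim follows from (9) applied to $f-f^*$.

Let $\lambda>\frac12$. Then $\gamma\|g_k\|^2\le V_k$. Since $Y\le V_k$, (13) gives $\beta\le CV_k$. Moreover $\nu\le2\mu\gamma\le2$, so $\mathcal E\le6\mu/(\gamma H)^2$. Strong convexity gives $\ell\le2\sqrt{2V_k/\mu}$, and hence $\gamma H\ell\le C$. Lemma 3.3 now yields $\gamma\|r\|^2\le CV_k$, and the claim follows from $\|g_{k+1}\|\le\|g_k\|+\|r\|$.

In both cases we obtain
$$\gamma^4H^2\Gamma^2\le Cc_0\,\nu(1+\nu).\tag{15}$$

(iii) *Estimate of $X$.* We may assume $X>0$. From $g_{k+1}=(1-\alpha)g_k+r$ we get
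$$X\le\|g_{k+1}\|^2-(1-\alpha)^2\|g_k\|^2\le\Gamma\|r\|,\qquad X\le\|r\|^2/\alpha,$$
the latter by convexity of the squared norm. If $\nu\ge1$, the first bound, (12) and (15) give
$$\lambda\gamma X\le C\,\frac{\gamma^2H\Gamma}{\nu}\,Y\le C\sqrt{c_0}\,Y.$$
If $\nu<1$, we multiply the square of the first bound by the second. Lemma 3.3, (13) and (14) give
$$X^3\le\frac{\Gamma^2\|r\|^4}{\alpha}\le16\,\Gamma^2H^2\beta^2\frac{\ell^2}{\alpha}\le\frac{C\,\Gamma^2H^2Y^3}{\lambda^2\mu}.$$
By (15), $(\lambda\gamma X)^3\le C\gamma^4H^2\Gamma^2Y^3/\nu\le Cc_0Y^3$. In both cases $4\lambda\gamma X\le Y$ for small $c_0$, which proves (11). ■

We assumed $\eta_k=0$ because otherwise a step with $a_k<0$ leaves $f_{k+1}>D_{k+1}$. All short steps then fail (1), and termination of the next line search is not guaranteed.

## 4. Convergence rate analysis

Recall that $\Omega=H\sqrt{e_0}/\mu^{3/2}$. If the Hessian is not Lipschitz, we put $H=\Omega=\infty$ and $\delta=0$. We also use the convention $1/0=\infty$.

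**THEOREM 4.1** *Suppose that (N) holds, $\kappa\ge2$, $0\le\gamma\le\gamma^*$ and $0<\varepsilon\le\frac12$. Then $e_k\le\varepsilon e_0$ whenever*
$$k\ge C\left[\kappa^2\ln\frac1\varepsilon+\min\left\{\frac{\ln(1/\varepsilon)}{\mu(\gamma^*-\gamma)},\ \Omega\right\}\right].$$

*Proof* By (6) and (8), $a_k\ge c[\mu T_k+(\gamma^*-\gamma)S_k]$. We insert (7) and $\|g_k\|^2\ge2\mu e_k$ to obtain $a_k\ge\varphi(e_k)$, where
$$\varphi(e)=c\min\left\{\frac e{\kappa^2},\ \mu(\gamma^*-\gamma)e+\frac{\mu^{3/2}\sqrt e}{H}\right\},\qquad c\le1.$$
Let $E_k=D_k-f^*$. This sequence is nonincreasing, $e_k\le E_k$, and $e_{k+1}=E_k-a_k$. Thus either $a_k\ge E_k/2$ or $a_{k+1}\ge\varphi(E_k/2)$. In both cases,
$$E_{k+2}\le E_k-(1-\eta_{\max})\varphi(E_k/2).$$
The number of indices with $2^{-i-1}e_0<E_k\le2^{-i}e_0$ is therefore at most
$$C\left[\kappa^2+\min\left\{\frac1{\mu(\gamma^*-\gamma)},\ 2^{-i/2}\Omega\right\}\right].$$
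Summing over $0\le i<\lceil\log_2(1/\varepsilon)\rceil$ proves the theorem. ■

## 5. Worst-case examples

Our Newton examples start from a quadratic and alter its Hessian near finitely many points. To match the bounds above, we must reach the extreme eigenvalues $\mu$ and $L$ while controlling the third derivative.

We use the extension theorem of Wells [15]; see also [10]. *Let $F$ be a real function and $J$ a vector field on a closed subset of $\mathbf R^n$. Suppose that, for all $x,y$ in that set,*
$$\left|F(y)-F(x)-\tfrac12(J(x)+J(y))^T(y-x)\right|\le\tfrac14\left(\|x-y\|^2-\|J(x)-J(y)\|^2\right).\tag{16}$$
*Then $F$ has an extension to $\mathbf R^n$ whose gradient is $1$-Lipschitz and extends $J$.*

**LEMMA 5.1** *Let $A$ and $G$ be symmetric matrices with*
$$(\mu+\tau)I\preceq A\preceq(L-\tau)I,\qquad\mu I\preceq G\preceq LI,\qquad\|G-A\|\le\Lambda,\qquad0<\tau\le\Lambda.$$
*Suppose that $G=A$ on the orthogonal complement of an $A$-invariant subspace $Z$ of dimension at most three. Then for every $R>0$ there is a $C^\infty$ function $\phi$, supported in $\{\|x\|<R\}$ and equal to $\frac12x^T(G-A)x$ near zero, such that*
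$$\mu I\preceq A+\nabla^2\phi\preceq LI,\qquad\|\nabla^3\phi\|\le\frac{C\Lambda^2}{\tau R}.$$
*The constant $C$ is absolute.*

*Proof* In parts (i)–(iii) we work in $Z$.

(i) Put $W=\min\{2\Lambda,(L-\mu)/2\}$ and $t=2W/(L-\mu)$, so that $W\ge\tau$ and $t\le1$. Define
$$A'=(1-t)A+t\tfrac{L+\mu}2I,\qquad G'=(1-t)G+t\tfrac{L+\mu}2I,$$
and let $U=(G-G')/W$ and $U'=(A'-G')/W$. Then $\|U\|\le1$ and $\|U'\|\le\frac12$.

Prescribe $\frac12x^TUx$ for $\|x\|\le\frac1{16}$ and $\frac12y^TU'y$ for $\|y\|\ge\frac12$, together with their gradients. For two points in the same piece, the left side of (16) vanishes and the right side is nonnegative. For points in different pieces, $\|y\|\ge8\|x\|$. The left side is then $\frac12|x^T(U'-U)y|\le\frac34\|x\|\|y\|$, and the right side is at least
$$\tfrac14\left(\tfrac34\|y\|^2-3\|x\|\|y\|\right)\ge\tfrac34\|x\|\|y\|.$$
We extend the data and convolve with a fixed even mollifier of radius $\frac1{32}$. The resulting smooth function $F$ has $\|\nabla^2F\|\le1$ and $\|\nabla^3F\|\le C$. Up to additive constants, it equals $\frac12x^TUx$ near zero and $\frac12x^TU'x$ for $\|x\|\ge\frac{17}{32}$.

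(ii) Choose orthonormal coordinates in which $A$ is diagonal. Then $A'-A=\operatorname{diag}(w_i)$ with $|w_i|\le W$. Fix a smooth $\psi$ with $\psi(0)=\psi'(0)=0$ and $0\le\psi''\le1$, where $\psi''=1$ on $[-1,1]$ and $\psi''=0$ outside $[-2,2]$. Put
$$\phi_0(x)=\sum_iw_i\psi(x^{(i)})+W\left[F(x)-F(0)-\tfrac12x^TU'x\right].$$
Near zero, $\phi_0=\frac12x^T(G-A)x$. Its derivatives of orders one to three are bounded by $CW$.

For $\|x\|\le1$ we have $A+\nabla^2\phi_0=G'+W\nabla^2F$. This lies between $(1-t)G+t\mu I$ and $(1-t)G+tLI$, and hence between $\mu I$ and $LI$. For $\|x\|\ge1$, the matrix $A+\nabla^2\phi_0$ is diagonal with entries in $[\mu+\tau,L-\tau]$.

(iii) Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to one for $\|x\|\le\frac14$ and to zero for $\|x\|\ge\frac12$. For a small absolute constant $c'\le\frac14$, put $R_0=c'\tau R/W$ and
$$\phi_1(x)=\chi(x/R)\,R_0^2\,\phi_0(x/R_0).$$
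For $\|x\|\le R$, the function $R_0^2\phi_0(x/R_0)$ is bounded by $Cc'\tau R^2$ and its gradient by $Cc'\tau R$. The terms of $\nabla^2\phi_1$ that contain derivatives of $\chi$ therefore have total norm at most $Cc'\tau\le\tau$. They occur only where $\|x\|\ge R/4\ge R_0$, and there (ii) provides the margin $\tau$. Hence $\mu I\preceq A+\nabla^2\phi_1\preceq LI$. Also $\|\nabla^3\phi_1\|\le CW/R_0$, which has the required order.

(iv) In general, write $x=(x',x'')\in Z\oplus Z^\perp$ and put $\phi(x)=\chi(x''/R)\phi_1(x')$. The derivatives of $\chi$ have norms bounded independently of the dimension, and $\|\nabla\chi\|^2\le C(1-\chi)$ by (9).

Consider $v^T(A+\nabla^2\phi)v$ for $v=(v',v'')$. The sum of the terms without derivatives of $\chi(x''/R)$ lies in $[\mu\|v\|^2,L\|v\|^2]$, with a margin of $\tau[(1-\chi)\|v'\|^2+\|v''\|^2]$ at both ends. The other terms are bounded in absolute value by
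$$Cc'\tau\left(\sqrt{1-\chi}\,\|v'\|\|v''\|+\|v''\|^2\right),$$
which is within this margin for small $c'$. The bound on the third derivative changes only by an absolute factor. ■

We apply the lemma to $\frac12x^TAx$ on finitely many disjoint balls that avoid the origin, and call this *prescribing the Hessians* at their centres. The result is a $C^\infty$ function in $\mathcal F_{\mu,L}$ with minimizer zero and minimum value zero. At the centres it has the values and gradients of the original quadratic.

The cycles below share one argument. Suppose that unit steps permute finitely many points with equal function values, and that $\|g\|^2/u\ge1/\gamma$ at each of them. By (2), all these steps are accepted, whatever $\sigma$, $\rho$ and $\eta_k$ are.

Suppose in addition that the inequalities are strict, $B_k=G_k$, and $f$ is quadratic near each point. Then the Newton step from any nearby $x_0$ lands exactly on the cycle. Since $D_k$ stays between $f_0$ and the common value, all unit steps are still accepted. In this situation we call the cycle *attracting*.

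**THEOREM 5.2** *The limits on $\gamma$ in Theorems 3.1 and 3.2 are exact, in the following sense.*

(a) *Let $0<m\le L/2\le M$ and $\gamma\ge1/(M+m-2mM/L)$. For suitable matrices $B_k$ satisfying (A), the algorithm cycles on $f(x)=\frac L2\|x\|^2$, $x\in\mathbf R^2$.*

(b) *Let $\kappa>2$. Suppose that $n\ge2$ and $\gamma>1/(L-\mu)$, or that $n=1$ and $\gamma>2/L$. Then the algorithm with $B_k=G_k$ has an attracting cycle of two nonstationary points on some $C^\infty$ function in $\mathcal F_{\mu,L}$.*

*Proof* For $q\in[m,M]$ and $b>0$, put $s=\sqrt{(q-m)(M-q)}$ and
$$B_\pm=\begin{pmatrix}q&\pm s\\ \pm s&M+m-q\end{pmatrix},\qquad A=\begin{pmatrix}2q&0\\0&b\end{pmatrix},\qquad x_\pm=\begin{pmatrix}\pm1\\2s/b\end{pmatrix}.$$
The matrices $B_\pm$ have eigenvalues $m$ and $M$, and $Ax_\pm=B_\pm(x_\pm-x_\mp)$. So unit steps on $\frac12x^TAx$ exchange $x_+$ and $x_-$. These points have equal function values, and at both of them
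$$u=4q,\qquad\frac{\|g\|^2}{u}=\frac{q^2+s^2}{q}=M+m-\frac{mM}{q}.\tag{17}$$
Taking $q=L/2$ and $b=L$ proves (a).

For (b) with $n=2$, take $m=\mu$, $M=L$ and $\lambda$ as in (10). Put
$$z=\lambda(\kappa-2),\qquad q=\frac L{2+z}\in\left(\mu,\frac L2\right),\qquad\tau=q\min\{1,z\},\qquad b=L-\tau.\tag{18}$$
Since $2q-\mu\ge q$ and $L-2q=zq$, the eigenvalues of $A$ lie in $[\mu+\tau,L-\tau]$. Prescribe the Hessians $B_\pm$ at $x_\pm$, with $R=1$. By (17),
$$\|g\|^2/u=L-\mu-\lambda(L-2\mu)>(1-\lambda)(L-\mu)=1/\gamma,$$
so the cycle is attracting. For $n>2$, add $L/2$ times the sum of squares of the other variables.

For $n=1$, choose $q$ with $\max\{\mu,1/\gamma\}<q<L/2$. Start from $qx^2$ and prescribe the second derivative $q$ at $\pm1$. Newton steps exchange these points, and $\|g\|^2/u=q>1/\gamma$. ■

The examples in (b) satisfy the level set, curvature and direction assumptions of [1]. A restriction on $\gamma$, which appears in Lemmas 2.1 and 3.2 of [1], is therefore also necessary in Theorem 3.3 of that paper.

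**THEOREM 5.3** *Let $\kappa\ge4$, $1/(L-\mu)<\gamma\le1/\mu$ and $H>0$. There is a function in $\mathcal F_{\mu,L}$ on $\mathbf R^2$, with an $H$-Lipschitz Hessian, on which the algorithm with $B_k=G_k$ cycles from a nonstationary point satisfying $e_0+\gamma\|g_0\|^2\le C\mathcal E$.*

*Proof* The substitution $f\mapsto t^2f(\cdot/t)$ preserves the class, the cycle and the product $H^2(e_0+\gamma\|g_0\|^2)$. It suffices to bound this product for one example.

Suppose first that $\gamma L\le4$, and use (18). We have $\|B_\pm-A\|\le q+s\le2\sqrt{qL}$. Lemma 5.1 gives the Lipschitz constant $H=CqL/\tau=CL\max\{1,1/z\}$. Moreover,
$$e_0=q+2s^2/b\le3q,\qquad\gamma\|g_0\|^2\le4\gamma Lq\le16q,\qquad q\le L\min\{1,1/z\}.$$
Since $1/z\le2/(\lambda\kappa)\le2\nu$, we obtain
$$H^2\left(e_0+\gamma\|g_0\|^2\right)\le CL^3\left(z^{-1}+z^{-2}\right)\le C\nu(1+\nu)/\gamma^3.$$

If $\gamma L>4$, apply this construction with $L$ replaced by $4/\gamma\in[4\mu,L)$. The new value of $\lambda$ is at least $\frac23$, so the new value of $\nu$ is at most $\frac32$ times the original one. ■

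The threshold cannot be raised by restricting attention to separable functions either.

**THEOREM 5.4** *Let $\kappa>2$ and $\gamma>1/(L-\mu)$. For all sufficiently large $n$, the algorithm with $B_k=G_k$ has an attracting cycle of nonstationary points on a function in $\mathcal F_{\mu,L}$ of the form $f(x)=\sum_{i=1}^n\hat f(x^{(i)})$.*

*Proof* Choose $b\in(2\mu,L)$ with $\gamma>1/(b-\mu)$. Put $w=b/\mu-1>1$ and $t_i=(-w)^{i-1}$ for $1\le i\le n$. Obtain $\hat f$ from $bt^2/2$ by prescribing
$$\hat f''(t_i)=\mu\quad(i<n),\qquad\hat f''(t_n)=\frac b{1-1/t_n}.$$
The last value lies in $[\mu,L]$ for large $n$. A Newton step for $\hat f$ sends $t_i$ to $t_{i+1}$ and $t_n$ to $t_1$. Newton steps for $f$ thus permute the coordinates of $(t_1,\dots,t_n)$ cyclically and preserve $f$. Along this cycle,
$$\frac u{\|g\|^2}=\frac{\sum_it_i^2/\hat f''(t_i)}{\sum_it_i^2}\ \longrightarrow\ \frac{1-w^{-2}}b+\frac{w^{-2}}\mu=\frac1{b-\mu}<\gamma\qquad(n\to\infty).$$
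Hence the cycle is attracting for large $n$. ■

It remains to match Theorem 4.1. For $\gamma\ge1/L$ we have $\mu(\gamma^*-\gamma)\le2/\kappa^2$, so the $\kappa^2$ term of that theorem does not affect the order in the two cases below.

**THEOREM 5.5** *There are absolute constants $\kappa_0,c,C>0$ such that the following holds for $\kappa\ge\kappa_0$, $B_k=G_k$ and all choices of $\sigma$, $\rho$ and $\eta_k$.*

(a) *If $1/L\le\gamma<\gamma^*$, then for every $K$ there are $f\in\mathcal F_{\mu,L}$ on $\mathbf R^2$ and a nonstationary $x_0$ such that*
$$e_k\ge\left[1-130\,\mu(\gamma^*-\gamma)\right]^ke_0\qquad(0\le k\le K).$$

(b) *If $\gamma=\gamma^*$ and $\bar\Omega\ge C\kappa^3$, then there are $n$, a function $f\in\mathcal F_{\mu,L}$ on $\mathbf R^n$ and $x_0$ with $\Omega\le\bar\Omega$, such that halving $e_0$ takes at least $c\bar\Omega$ iterations.*

*Proof* Let $0<\tau\le\mu$, and put
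$$A=\operatorname{diag}(2\mu,L-\tau,\dots,L-\tau),\qquad h=64\left[\mu(\gamma^*-\gamma)+\frac\tau{L\kappa^2}\right]\le\frac{192}{\kappa^2}.$$
Let $v_0,v_1,\dots\in\mathbf R^{n-1}$ be unit vectors with $v_k^Tv_{k+1}=-\theta$, where $\theta\in\{\frac12,1\}$. For $\zeta\in[\frac12,2]$, define
$$\xi=\zeta\kappa/2,\qquad x_k=(1-h)^k(\xi,v_k),\qquad g_k=Ax_k,\qquad p_k=x_{k+1}-x_k.$$
We will make each $p_k$ an accepted unit Newton step. All the scalar quantities involved are multiplied by $(1-h)^2$ at each step, so we calculate at $k=0$ and omit the index.

(i) *Choice of the Hessians.* We have
$$\|g\|^2=\zeta^2L^2+(L-\tau)^2,\qquad u=2\mu h\xi^2+(L-\tau)\left[1+\theta(1-h)\right],\qquad\ell^2\le h^2\xi^2+4.$$
Hence, uniformly in $\zeta$,
$$(g+\mu p)^T(g+Lp)=\|g\|^2-(L+\mu)u+\mu L\ell^2=L^2\left[\zeta^2-\theta+O(1/\kappa)\right].$$
For large $\kappa$ this expression changes sign on $[\frac12,2]$. We fix $\zeta$ so that it vanishes.

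Put $y_k=g_k+Lp_k$. Then $(L-\mu)y_k^Tp_k=\|y_k\|^2$. Let $Z_k$ be the span of $(1,0)$, $(0,v_k)$ and $(0,v_{k+1})$, which is $A$-invariant and contains $g_k$ and $p_k$. On $Z_k$ define
$$G_k=LI-(L-\mu)\frac{y_ky_k^T}{\|y_k\|^2},$$
with $G_k=LI$ if $y_k=0$. On $Z_k^\perp$ put $G_k=A$. Then $\mu I\preceq G_k\preceq LI$ and $G_kp_k=-g_k$. We prescribe these Hessians at $x_0,\dots,x_{K-1}$, using balls that also avoid $x_K$.

(ii) *Acceptance.* We may assume $h\le\frac12$. We have $\Delta=h(2-h)f_0\ge h(2-h)\mu\xi^2$ and $2u=2\Delta+p^TAp$. The choice of $\zeta$ therefore gives
$$u-\gamma^*\|g\|^2=\mu\gamma^*(L\ell^2-2u)\le\frac2\kappa\,p^T(LI-A)p\le2\mu h^2\xi^2+\frac{8\tau}\kappa.$$
Using $\sigma<\frac12$, $\|g\|^2\le5L^2$ and $\mu\xi^2\ge L\kappa/16$, we obtain
$$\sigma(u-\gamma\|g\|^2)\le\mu h^2\xi^2+\frac{4\tau}\kappa+\frac52L^2(\gamma^*-\gamma)\le\mu h^2\xi^2+h\mu\xi^2\le\Delta.$$
The values $f_k$ decrease, so $D_k\ge f_k$ and (2) holds at every step. Thus $e_k=(1-h)^{2k}e_0$ for $k\le K$.

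(iii) *Proof of (a).* Take $n=2$ and $v_k=(-1)^k$. Choose $\tau$ so small that $h\le65\mu(\gamma^*-\gamma)$. The points $x_0,\dots,x_K$ are distinct and nonzero, so sufficiently small balls can be used.

(iv) *Proof of (b).* Take $K=\lfloor1/(4h)\rfloor$ and $n=K+2$. Let $v_{k+1}$ be $-\frac12v_k$ plus $\frac{\sqrt3}2$ times a unit vector orthogonal to $v_0,\dots,v_k$. Then $v_j^Tv_k=(-\frac12)^{|j-k|}$ and $(1-h)^{2K}>\frac12$. It follows that $\|x_j-x_k\|^2\ge\frac34$ for $j\ne k$ and $\|x_k\|^2\ge\frac12$.

We can therefore use Lemma 5.1 with $R=\frac13$ and $\Lambda=L$, which gives $H\le CL^2/\tau$. Since $e_0\le2L\kappa$, we have $\Omega\le C_1L\kappa^2/\tau$ for an absolute constant $C_1$. Choose $\tau=C_1L\kappa^2/\bar\Omega$, which is at most $\mu$ when $\bar\Omega\ge C_1\kappa^3$. Then $\Omega\le\bar\Omega$, and halving $e_0$ takes at least $K+1>\bar\Omega/(256C_1)$ iterations. ■

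## 6. Conclusions

For Newton's method on $\mathcal F_{\mu,L}$ with $L>2\mu$ and $n\ge2$, the condition $\gamma<1/L$ of Ahookhosh, Amini and Bahrami can be weakened to $\gamma\le1/(L-\mu)$ and no further. Under the restrictions listed in Section 1, we have also found the order of the worst-case behaviour below, at and above this threshold.

Three matters are left open. The lower bound at the threshold uses a growing dimension, and the order in a fixed dimension may be smaller. Theorem 3.4 treats only $\eta_k=0$. Finally, the matrices in Theorem 5.2(a) are chosen freely, so a particular quasi-Newton formula may have a different threshold.

## References

[1] M. Ahookhosh, K. Amini, and S. Bahrami, *A class of nonmonotone Armijo-type line search method for unconstrained optimization*, Optimization 61 (2012), pp. 387–404.

[2] L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pac. J. Math. 16 (1966), pp. 1–3.

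[3] O. Burdakov, Y.H. Dai, and N. Huang, *Stabilized Barzilai–Borwein method*, arXiv:1907.06409.

[4] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim. 20 (2010), pp. 2833–2852.

[5] E. de Klerk, F. Glineur, and A.B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett. 11 (2017), pp. 1185–1199.

[6] G.N. Grapiglia and E.W. Sachs, *A generalized worst-case complexity analysis for non-monotone line searches*, arXiv:1911.06072.

[7] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. 23 (1986), pp. 707–716.

[8] N. Gu and J. Mo, *Incorporating nonmonotone strategies into the trust region method for unconstrained optimization*, Comput. Math. Appl. 55 (2008), pp. 2158–2172.

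[9] F. Jarre and Ph.L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program. 158 (2016), pp. 23–34.

[10] E. Le Gruyer, *Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space*, Geom. Funct. Anal. 19 (2009), pp. 1101–1118.

[11] Yu. Nesterov, *Implementable tensor methods in unconstrained convex optimization*, Math. Program. 186 (2021), pp. 157–183.

[12] J. Nocedal and S.J. Wright, *Numerical Optimization*, Springer, New York, 1999.

[13] B. Polyak and A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, arXiv:1703.07810.

[14] B. Shea and M. Schmidt, *Greedy Newton: Newton's method with exact line search*, arXiv:2401.06809.

[15] J.C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom. 8 (1973), pp. 135–152.

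[16] H. Zhang and W.W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim. 14 (2004), pp. 1043–1056.
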